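# The minimax prediction error of Byzantine-resilient federated Gaussian process regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without attacks, the posterior variance gives the best achievable error of Gaussian process regression (GPR), whatever the kernel and the inputs. This paper finds the quantity that replaces it when $f$ of $n$ agents are Byzantine. For each set of at most $2f$ agents, choose a linear predictor that ignores them. The *leave-out width* is the least possible expected value of the largest error among these predictors. A max–min of the predictors attains this width under every attack. For every kernel, all inputs and every $f$, the width equals the minimax error over the laws dominated by the Gaussian model in convex order. It remains optimal within a constant factor on every fixed log-concave neighborhood of the Gaussian model, however small. The width with $f$ in place of $2f$ determines the shortest valid error bar. For a constant fraction of Byzantine agents, we also prove lower bounds under independent Gaussian noise and obtain explicit formulas.

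## 1 Introduction

GPR returns an error bar with each prediction. The posterior variance depends only on the kernel, the noise levels and the inputs, and it states how well any algorithm can predict at a test input. In federated GPR the data are spread over agents, some of which may send arbitrary messages. An agent that must decide whether to trust the cloud needs the analogous quantity under attack. This quantity has to account for agents that explore different regions, and for the cross-checks between agents that the kernel makes possible.

*Literature review.* Zhang, Yuan and Zhu (2025) let each agent report the mean and variance of a nearest-neighbor GPR. The cloud trims both lists and forms a product of experts, and each agent then chooses between its own prediction and the cloud's. Their algorithm tolerates fewer than $n/4$ Byzantine agents. Its error bound does not vanish as the data become dense, and no lower bound is given. Rate-optimal results such as those of Yin et al. (2018) concern identically distributed agents.

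In noiseless linear models, recovery is possible exactly when the target remains observable after any $2f$ sensors are removed (Fawzi et al., 2014). With Gaussian noise, Mishra et al. (2017) bound a time-averaged error. Mo and Sinopoli (2015) show that an optimal estimator of a scalar is built from local estimators that each ignore $2f$ sensors. Luo and Gao (2024) and Wang et al. (2026) study error bars for a scalar location under unknown contamination.

Our problem is an instance of estimating a linear functional over a nonconvex set. For convex sets, the risk is known within a small constant (Donoho, 1994). For finite unions of convex sets, Cai and Low (2004) and Juditsky and Nemirovski (2020) determine it up to a factor that grows with the logarithm of the number of pieces. Here that logarithm has order $f\ln(en/f)$, so the gap is polynomial in $f$.

*Contributions and distinctions.* The contributions are as follows.

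1. Theorem 1 identifies the minimax error, with constant one, for every kernel, all inputs and every family of possible Byzantine sets. The class consists of the laws dominated by the Gaussian model. The error is still determined within a factor of 20 if the Hessian of the log-density may deviate from the Gaussian one by only about one percent.
2. Theorem 2 determines the shortest error bar that is valid under attack, measured on attack-free data.
3. Theorem 3 treats independent Gaussian noise and a constant Byzantine fraction. It covers the exactly Gaussian model of Zhang et al. (2025) with the squared-exponential kernel and arbitrary inputs.
4. Corollary 1 gives the minimax fusion rule for a benign agent.

The max–min form of the aggregation follows Mo and Sinopoli (2015) and Juditsky and Nemirovski (2020). What is new is to optimize all the predictors jointly and to turn the optimality conditions into an attack. The softmax coupling used for this, and its log-concavity, appear in the solution of Talagrand's convexity problem by Hua et al. (2026).

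The results have two limits. The algorithm is not polynomial-time in general. For an exactly Gaussian model with a general kernel, our upper and lower bounds differ by a factor of order $(f\ln(en/f))^{1/4}$ at a single test input, against $(f\ln(en/f))^{1/2}$ for a union bound. Section 6.3 shows that this factor cannot be made constant.

*Notations and notions.* The Euclidean norm is $\|\cdot\|$, and $(\cdot)^{[i]}$ denotes the block of agent $i$. The letters $g,g'$ denote independent standard Gaussian vectors in $\mathbb R^D$.

**Definition 1.** A random vector $x$ is *dominated* by $g$ if $\mathbb E h(x)\le\mathbb E h(g)$ for every convex $h$. The set of laws of such vectors is $\mathcal P$.

**Definition 2.** For $0\le\rho<1$, $\mathcal P_\rho$ is the set of zero-mean laws with a density $e^{-U}$ such that $I\preceq\nabla^2U\preceq I/(1-\rho^2)$.

Thus $\mathcal P_0$ contains only the standard Gaussian law. We have $\mathcal P_\rho\subset\mathcal P$ by Hargé (2004). Every zero-mean 1-sub-Gaussian vector is dominated by $g$ after multiplication by a universal constant (van Handel, 2025).

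## 2 Preliminary

We use three standard inequalities (see Bakry et al., 2014).

- **(F1)** If $h$ is $L$-Lipschitz, then $\operatorname{Var}h(g)\le L^2$ and $\mathbb E e^{\lambda(h(g)-\mathbb Eh(g))}\le e^{\lambda^2L^2/2}$.
- **(F2)** If $x$ has density $e^{-U}$ with $\nabla^2U\succeq cI$ and $c>0$, then $\operatorname{Var}h(x)\le\mathbb E\|\nabla h(x)\|^2/c$.
- **(F3)** If $x$ has density $e^{-U}$, its Kullback–Leibler divergence from $g$ is at most $\frac12\mathbb E\|\nabla U(x)-x\|^2$.

Let $M$ be a maximum of finitely many absolute values of linear functions. Each of these functions has norm at most $\sqrt{\pi/2}\,\mathbb EM(g)$, which is therefore a Lipschitz constant of $M$. For $\lambda>0$, the functions $M$, $M^2$ and $e^{\lambda M}$ are convex. So (F1) and the Chernoff bound give, for every law of $x$ in $\mathcal P$ and $0<\delta<1$,

$$
\mathbb EM(x)\le m,\qquad \mathbb EM(x)^2\le(1+\tfrac\pi2)m^2,\qquad \mathbb P\{M(x)>q_\delta m\}\le\delta, \tag{1}
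$$

where $m\triangleq\mathbb EM(g)$ and $q_\delta\triangleq1+\sqrt{\pi\ln(1/\delta)}$.

## 3 Problem formulation

### 3.1 Network model

A cloud is connected to the agents $\mathcal V=\{1,\dots,n\}$. By time $t$, agent $i$ has observed

$$
y^{[i]}=\eta(\mathcal Z^{[i]})+e^{[i]}\in\mathbb R^t
$$

at its inputs $\mathcal Z^{[i]}$. The inputs are arbitrary, deterministic and known to the cloud. Write $\mathcal Z$ for the list of all inputs, and let $\mathcal Z_*$ be a finite set of test inputs.

In the *Gaussian model*, $\eta\sim\mathcal{GP}(0,\mathrm{ker})$ and the noises $e^{[i]}\sim\mathcal N(0,\sigma_i^2I)$, $\sigma_i>0$, are all independent. The kernel is any positive semidefinite function.

Write the values of $\eta$ on $\mathcal Z$ and $\mathcal Z_*$ as $K^{1/2}x^{[0]}$, where $K$ is the kernel matrix, and write $e^{[i]}=\sigma_ix^{[i]}$. With $x=(x^{[0]},\dots,x^{[n]})\in\mathbb R^D$, we have

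$$
\eta(z)=\langle a_z,x\rangle,\qquad y^{[i]}=A^{[i]}x,\qquad y=Ax
$$

for known $a_z$ and $A$. The Gaussian model is $x\sim\mathcal N(0,I)$. The classes $\mathcal P_\rho$ and $\mathcal P$ describe departures from it. They allow dependence between agents, which Theorem 3 excludes.

### 3.2 Attack model

The Byzantine set $B$ belongs to a known nonempty family $\mathfrak B$ of subsets of $\mathcal V$. The main case is $\mathfrak B_f\triangleq\{B:|B|\le f\}$.

An *attack* is a pair $(B,y')$, jointly distributed with $x$, such that $B\in\mathfrak B$ and $y'^{[i]}=y^{[i]}$ for $i\notin B$. Both the set and its reports may depend on everything. Theorems 2 and 3 also give lower bounds for weaker attackers.

### 3.3 Objective

For a class $\mathcal Q$ of laws of $x$, we want to determine and attain

$$
R(\mathcal Q,\mathfrak B)\triangleq\inf_{\hat\mu}\ \sup_{\text{law in }\mathcal Q,\ \text{attack}}\ \mathbb E\max_{z\in\mathcal Z_*}|\hat\mu_z(y')-\eta(z)|.
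$$

The predictor $\hat\mu$ sees all reports. Lower bounds on $R$ apply to every communication protocol, because Byzantine agents can run the protocol faithfully on forged data.

## 4 Byzantine-resilient federated GPR

### 4.1 Algorithm statement

Let $\mathfrak S$ be a family of subsets of $\mathcal V$. An *expert* for $z\in\mathcal Z_*$ and $S\in\mathfrak S$ is a vector $u_{z,S}\in\mathbb R^{nt}$ with $u_{z,S}^{[i]}=0$ for all $i\in S$. For a collection $u$ of experts, put

$$
M_u(x)\triangleq\max_{z\in\mathcal Z_*,\,S\in\mathfrak S}\big|\langle a_z,x\rangle-u_{z,S}^{\rm T}Ax\big|.
$$

The *leave-out width* is

$$
w(\mathfrak S)\triangleq\min_u\ \mathbb E\,M_u(g). \tag{2}
$$

This is a convex program. Its minimum is attained, because $\sigma_i>0$ makes the objective coercive. We write $w_k\triangleq w(\mathfrak B_k)$ and $\mathfrak B^\vee\triangleq\{B\cup B':B,B'\in\mathfrak B\}$, so that $\mathfrak B_f^\vee=\mathfrak B_{2f}$.

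At each time $t$, the cloud solves (2) for $\mathfrak S=\mathfrak B^\vee$. Three modules are then run.

#### 4.1.1 Agent-based local GPR

Agent $i$ sends the numbers $\langle u^{[i]}_{z,S},y^{[i]}\rangle$ for the sets $S$ that do not contain it. A Byzantine agent may send any numbers.

#### 4.1.2 Cloud-based aggregated GPR

The cloud adds the numbers received from the agents outside $S$ to obtain $\mu'_{z,S}$. It predicts

$$
\hat\mu_z\triangleq\max_{B\in\mathfrak B}\ \min_{B'\in\mathfrak B}\ \mu'_{z,B\cup B'}. \tag{3}
$$

**Lemma 1.** *For any experts $u$, any $x$ and any Byzantine messages, $\max_z|\hat\mu_z-\eta(z)|\le M_u(x)$.*

The proof is in Section 5.1.

#### 4.1.3 Agent-based fused GPR

A benign agent knows that it is benign. For agent $i$, the steps above are therefore repeated with the smaller family $\mathfrak B^{[i]}\triangleq\{B\in\mathfrak B_f:i\notin B\}$. The resulting value of (3) is its fused prediction.

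### 4.2 Performance guarantee

**Theorem 1.** *Consider any kernel, inputs, noise levels and family $\mathfrak B$. Let $w=w(\mathfrak B^\vee)$ and $\Lambda=\ln(2|\mathcal Z_*||\mathfrak B^\vee|)$.*

***Part I (Error of the algorithm).*** *For every law in $\mathcal P$ and every attack, the error $\max_z|\hat\mu_z-\eta(z)|$ of (3) has mean at most $w$ and second moment at most $(1+\pi/2)w^2$. It is at most $q_\delta w$ with probability at least $1-\delta$.*

***Part II (Exact minimax error).*** *$R(\mathcal P,\mathfrak B)=w$. In particular, $R(\mathcal P,\mathfrak B_f)=w_{2f}$.*

***Part III (Near the Gaussian model).*** *For $0<\rho<1$,*

$$
\frac{\rho}{2}\,w\le R(\mathcal P_\rho,\mathfrak B)\le w,\qquad\text{and}\qquad\frac{w}{16\Lambda^{1/4}}\le R(\mathcal P_0,\mathfrak B)\le w.
$$

The proof is in Section 5.2. For one test input and $f=0$, the number $\frac\pi2w_{2f}^2$ is exactly the posterior variance. It is thus the natural predictive variance under attack. It cannot increase with $t$, since old experts remain admissible.

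**Corollary 1 (Agent-based fused GPR).** *For every $f<n$, the fused prediction of agent $i$ is minimax over $\mathcal P$ and the attacks that spare agent $i$. Its error is at most $w_{2f}$, and at most the error of the agent's own posterior mean under the Gaussian model.*

Indeed, Theorem 1 applies to $\mathfrak B^{[i]}$. Shrinking the family cannot increase the width, and the local posterior mean is an expert for every $S$ that omits $i$.

The cloud might hope to report a much shorter error bar when the data look clean. The next theorem says how much it can gain.

**Theorem 2.** *Let $\mathcal Z_*=\{z\}$ and $\mathfrak B=\mathfrak B_f$.*

***Part I (A valid error bar).*** *Use experts that attain $w_f$. The interval*

$$
\Big[\min_{|B|\le f}\mu'_{z,B}-q_\delta w_f,\ \ \max_{|B|\le f}\mu'_{z,B}+q_\delta w_f\Big]
$$

*contains $\eta(z)$ with probability at least $1-\delta$, for every law in $\mathcal P$ and every attack. Without attack, its expected length is at most $2(1+q_\delta)w_f$.*

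***Part II (Lower bound).*** *Let $0<\rho<1$. Suppose an interval has coverage at least $1-\delta$ for every law in $\mathcal P_\rho$ and every attack that adds a fixed vector to the data of a fixed set of at most $f$ agents. Under the Gaussian model without attack, its expected length is at least*

$$
\rho\big(1-\sqrt{(2+\pi)\delta}\big)w_f.
$$

The proof is in Section 5.3. So $w_f$ governs certification and $w_{2f}$ governs estimation, in the same way that detecting $f$ errors needs half the redundancy of correcting them.

We next consider independent Gaussian noise. Let $\mathcal H$ be the reproducing kernel Hilbert space of the kernel, and put $\|h\|_i\triangleq\|h(\mathcal Z^{[i]})\|/\sigma_i$. Let $s_S^2$ be the posterior variance at $z$ computed from the agents outside $S$, *with every noise variance multiplied by $n$*. Put $s_k\triangleq\max_{|S|\le k}s_S$.

**Theorem 3.** *Let $\mathcal Z_*=\{z\}$ and $\mathfrak B=\mathfrak B_f$. Let the noises be independent, Gaussian with variances $\sigma_i^2$, and independent of $\eta$. Suppose $0<\varepsilon\le1$, $n\ge4/\varepsilon$, and $k$ is an integer with $0\le k\le2f-\varepsilon n$. Put $c=\varepsilon^{3/2}/400$, and let $R$ denote the minimax error in each case below.*

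***Part I.*** *If the law of $\eta$ is any law dominated by the Gaussian prior, then $c\,w_k\le R\le w_{2f}$.*

***Part II.*** *If $\eta$ is any function with $\|\eta\|_{\mathcal H}\le1$, then $c\,s_k\le R\le3s_{2f}$.*

***Part III.*** *If $\eta\sim\mathcal{GP}(0,\mathrm{ker})$, then $R\ge c\,s_k$. For the kernel $\sigma_f^2\exp(-\|z-z'\|^2/2\ell^2)$ on a bounded subset of $\mathbb R^{d}$,*

$$
R\le w_{2f}\le C\ln^{d/2}\!\big(2+t\sigma_f^2/\sigma_{\min}^2\big)\,s_{2f},
$$

*where $\sigma_{\min}=\min_i\sigma_i$ and $C$ depends only on $d$, $\ell$ and the domain.*

*The attacks in the lower bounds choose $B$ independently of the noise. In Part III, $B$ is also independent of $\eta$.*

The proof is in Section 5.4. The factor $n$ in the definition of $s_S$ has a simple meaning. Against a constant Byzantine fraction, federation pools the regions that the agents cover, but the worst-case pointwise precision is that of a single average agent.

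## 5 Proofs

### 5.1 Proof of Lemma 1

Let $B_0$ be the Byzantine set. For every $B\in\mathfrak B$, the sum $\mu'_{z,B\cup B_0}$ uses only benign messages. It is therefore within $M_u(x)$ of $\eta(z)$. Choosing $B=B_0$ in (3), and then $B'=B_0$, gives

$$
\min_{B'}\mu'_{z,B_0\cup B'}\le\hat\mu_z\le\max_B\mu'_{z,B\cup B_0}.
$$

The claim follows. ∎

### 5.2 Proof of Theorem 1

**Part I** follows from Lemma 1 and (1). It also gives all the upper bounds in Parts II and III.

For the lower bounds, Lemma 2 extracts from (2) a random perturbation. This perturbation moves the target by about $w$ and is invisible outside a set in $\mathfrak S$. Lemma 3 turns such a perturbation into an attack. We may assume $w>0$.

**Lemma 2.** *Let $\mathcal J=\mathcal Z_*\times\mathfrak S\times\{\pm1\}$, $\Lambda=\ln|\mathcal J|$, $w=w(\mathfrak S)$ and $\tau>0$. There is a random label $J\in\mathcal J$, jointly distributed with $g$, with the following properties. For $j=(z,S,\epsilon)$, put $o_j=\mathbb E[g\mid J=j]$ and $d_j=\epsilon\langle a_z,o_j\rangle$.*

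1. *Given $J=j$, the vector $g$ has a density $e^{-U_j}$ with $\nabla^2U_j\succeq I$.*
2. *$A^{[i]}o_j=0$ for all $i\notin S$.*
3. *$\|o_j\|^2\le2\ln(1/\mathbb P\{J=j\})$, and hence $\mathbb E\|o_J\|^2\le2\Lambda$.*
4. *For every event $E$ of probability at least $1-p$,*
$$
\mathbb E\big[|d_J|\mathbf 1_E\big]\ge\Big(1-\sqrt{(1+\pi/2)p}\Big)w-3\tau\Lambda.
$$

*Proof.* For $j=(z,S,\epsilon)$, let $r_j(x)=\epsilon(\langle a_z,x\rangle-u_{z,S}^{\rm T}Ax)$, so that $M_u=\max_jr_j$. Define

$$
F(u)=\mathbb E\Big[\tau\ln\sum_{j}e^{r_j(g)/\tau}\Big].
$$

Then $\mathbb EM_u(g)\le F(u)\le\mathbb EM_u(g)+\tau\Lambda$. The function $F$ is differentiable and coercive. Fix a minimizer $u$. It satisfies

$$
w\le\mathbb EM_u(g)\le F(u)\le w+\tau\Lambda. \tag{4}
$$

Given $g$, draw $J=j$ with probability

$$
p_j(g)=\frac{e^{r_j(g)/\tau}}{\sum_le^{r_l(g)/\tau}}.
$$

1) The function $-\ln p_j$ is a log-sum-exp of linear functions minus a linear function, so it is convex. Up to a constant, $U_j(x)=\|x\|^2/2-\ln p_j(x)$.

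2) For $i\notin S$, the gradient of $F$ with respect to $u^{[i]}_{z,S}$ vanishes. This says

$$
A^{[i]}\,\mathbb E\big[(p_{z,S,+}(g)-p_{z,S,-}(g))\,g\big]=0.
$$

Since $p_{z,S,-}(x)=p_{z,S,+}(-x)$, we have $\mathbb E[p_{z,S,-}(g)g]=-\mathbb E[p_{z,S,+}(g)g]$. Thus $A^{[i]}$ annihilates both vectors. They are positive multiples of $o_{z,S,-}$ and $o_{z,S,+}$.

3) By Jensen's inequality,

$$
e^{\|o_j\|^2}\le\mathbb E[e^{\langle o_j,g\rangle}\mid J=j]\le \frac{e^{\|o_j\|^2/2}}{\mathbb P\{J=j\}}.
$$

The bound on the mean follows because the entropy of $J$ is at most $\Lambda$.

4) Property 2 gives $u_{z,S}^{\rm T}Ao_j=0$, so $d_J=\mathbb E[r_J(g)\mid J]$. We have

$$
\sum_jp_jr_j=\tau\ln\sum_je^{r_j/\tau}+\tau\sum_jp_j\ln p_j,
$$

so (4) yields $\mathbb Ed_J\ge w-\tau\Lambda$. By Jensen's inequality, (1) and (4),

$$
\mathbb Ed_J^2\le\mathbb EM_u(g)^2\le(1+\pi/2)(w+\tau\Lambda)^2.
$$

Finally, $\mathbb E[|d_J|\mathbf 1_E]\ge\mathbb Ed_J-\sqrt{p\,\mathbb Ed_J^2}$ by the Cauchy–Schwarz inequality. ∎

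For sufficiently small $\tau$, property 4 gives

$$
\mathbb E\big[|d_J|\mathbf 1_E\big]\ge w/2\qquad\text{whenever }\mathbb P(E)\ge15/16. \tag{5}
$$

**Lemma 3.** *Let $x$, $x'$, $z\in\mathcal Z_*$ and $S\in\mathfrak B^\vee$ be jointly distributed. Suppose that on an event $E$ we have $A^{[i]}x=A^{[i]}x'$ for all $i\notin S$. Then there are attacks on $x$ and on $x'$ under which the two expected errors of any predictor add up to at least $\mathbb E[|\langle a_z,x-x'\rangle|\mathbf 1_E]$.*

*Proof.* Write $S=B\cup B'$ with $B,B'\in\mathfrak B$. On $E$, let $y'^{[i]}=A^{[i]}x'$ for $i\in B$, and $y'^{[i]}=A^{[i]}x$ otherwise. Then $y'$ agrees with $Ax$ outside $B$ and with $Ax'$ outside $B'$. It is therefore a legitimate report for both states. Off $E$, all agents report truthfully. The triangle inequality completes the proof. ∎

Apply Lemma 2 with $\mathfrak S=\mathfrak B^\vee$.

**Part II.** The vectors $o_J$ and $-o_J$ are conditional expectations of $g$ and $-g$. Their laws belong to $\mathcal P$ by Jensen's inequality. By property 2, Lemma 3 applies to them with $E$ the whole space. Hence

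$$
2R(\mathcal P,\mathfrak B)\ge2\,\mathbb E|d_J|\ge2(w-3\tau\Lambda).
$$

Let $\tau\to0$.

**Part III.** Let $v=1-\rho^2$, take $g'$ independent of $(g,J)$, and put

$$
x=\rho g+\sqrt v\,g',\qquad x'=x-\rho o_J. \tag{6}
$$

The vector $x$ is standard Gaussian. We claim that, given $J=j$, the law of $x'$ is in $\mathcal P_\rho$.

Condition on $J=j$ and write $x'=\xi+\sqrt v\,g'$ with $\xi=\rho(g-o_j)$. Then $x'$ has mean zero. Differentiating its density $e^{-U}$ gives

$$
\nabla^2U(x')=I/v-\operatorname{Cov}(\xi\mid x')/v^2.
$$

By property 1, the negative log-density of $\xi$ given $x'$ has Hessian at least $(\rho^{-2}+v^{-1})I=I/(\rho^2v)$. So (F2) gives $0\preceq\operatorname{Cov}(\xi\mid x')\preceq\rho^2vI$. Therefore $I\preceq\nabla^2U\preceq I/v$, as claimed.

The expected error for $x'$ is thus an average of errors under laws in $\mathcal P_\rho$. Lemma 3 gives $2R(\mathcal P_\rho,\mathfrak B)\ge\rho\,\mathbb E|d_J|$. Letting $\tau\to0$ proves the first lower bound.

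For the second, take $\rho=1/(4\Lambda^{1/4})$. Since $\Lambda\ge\ln2$, we have $\rho^2\le1/6$. We show that $x'$ is then close to Gaussian, by an argument similar to that of Fathi et al. (2016).

Condition again on $J=j$ and let $V=\nabla U(x')-x'$. It has mean zero, and $0\preceq\nabla^2U-I\preceq(\rho^2/v)I$. Applying (F2) to each coordinate and integrating by parts gives

$$
\mathbb E\|V\|^2\le\mathbb E\operatorname{tr}\big[(\nabla^2U-I)^2\big]\le\frac{\rho^2}{v}\,\mathbb E\operatorname{tr}(\nabla^2U-I)=\frac{\rho^2}{v}\Big(\mathbb E\|V\|^2+D-\mathbb E\|x'\|^2\Big).
$$

Now average over $J$. By property 3, $D-\mathbb E\|x'\|^2=\rho^2\mathbb E\|o_J\|^2\le2\rho^2\Lambda$. Hence

$$
\mathbb E\|V\|^2\le\frac{2\rho^4\Lambda}{1-2\rho^2}\le\frac3{256}.
$$

By (F3), convexity of the divergence and Pinsker's inequality, the law of $x'$ is within total variation $1/16$ of the standard Gaussian law. So there is a standard Gaussian $x''$ that equals $x'$ on an event $E$ of probability at least $15/16$. Lemma 3 for $x$ and $x''$, together with (5), gives $2R(\mathcal P_0,\mathfrak B)\ge\rho w/2$. This is the claimed bound. ∎

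### 5.3 Proof of Theorem 2

**Part I.** If $B_0$ is the Byzantine set, then $|\mu'_{z,B_0}-\eta(z)|\le M_u(x)$. Coverage follows from (1). Without attack, every $\mu'_{z,B}$ is within $M_u(x)$ of $\eta(z)$. The length is then at most $2M_u(x)+2q_\delta w_f$, and (1) bounds its mean.

**Part II.** Apply Lemma 2 with $\mathfrak S=\mathfrak B_f$, and define $x,x'$ by (6). Let $\mathcal I$ be the interval computed from the reports $Ax$.

These reports are attack-free Gaussian data. So $\langle a_z,x\rangle\in\mathcal I$ with probability at least $1-\delta$.

Given $J=j$, the same reports equal $Ax'+\rho Ao_j$. The law of $x'$ is in $\mathcal P_\rho$, and $\rho Ao_j$ is a fixed vector supported on at most $f$ agents. So $\langle a_z,x'\rangle\in\mathcal I$ with probability at least $1-\delta$ as well.

With probability at least $1-2\delta$, the length of $\mathcal I$ is therefore at least $\rho|d_J|$. Apply property 4 with $p=2\delta$ and let $\tau\to0$. ∎

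### 5.4 Proof of Theorem 3

Let $u_S$ be the weight vector of the posterior mean that corresponds to $s_S^2$. Put

$$
b_S=\sup_{\|h\|_{\mathcal H}\le1}|h(z)-u_S^{\rm T}h(\mathcal Z)|.
$$

We use the standard identities

$$
s_S^2=b_S^2+n\sum_i\sigma_i^2\|u_S^{[i]}\|^2=\max\Big\{h(z)^2:\ \|h\|_{\mathcal H}^2+\frac1n\sum_{i\notin S}\|h\|_i^2\le1\Big\}. \tag{7}
$$

The first is the bias–variance decomposition. The second holds because the posterior covariance is the reproducing kernel of the norm in the constraint.

The next lemma uses the contamination argument of Chen et al. (2018).

**Lemma 4.** *Let $\eta,\eta'$ be fixed functions. Suppose $|S|\le k$ and*

$$
\sum_{i\notin S}\|\eta-\eta'\|_i^2\le\varepsilon^3n/512.
$$

*Then there are attacks on $\eta$ and on $\eta'$ under which the two expected errors of any predictor add up to at least $|\eta(z)-\eta'(z)|/2$. The Byzantine sets depend only on $S$, on $\eta-\eta'$ and on independent coins.*

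*Proof.* Let $p_i$ and $p_i'$ be the densities of $y^{[i]}$ under $\eta$ and $\eta'$. Let $T$ be the set of $i\notin S$ with $\|\eta-\eta'\|_i>\varepsilon/16$. Then $|T|\le\varepsilon n/2$.

Split $S\cup T$ into two halves whose sizes differ by at most one. Under $\eta$, the agents in the first half report fresh samples from $p_i'$. Under $\eta'$, those in the second half report fresh samples from $p_i$.

For every remaining agent, $p_i$ and $p_i'$ are within total variation $q=\varepsilon/32$. Thus $(1-q)\max(p_i,p_i')$ has mass at most one, and it lies below some probability density $m_i$. Corrupt each such agent independently with probability $q$. A corrupted agent reports a sample from $(m_i-(1-q)p_i)/q$ under $\eta$, and from $(m_i-(1-q)p_i')/q$ under $\eta'$. All reports now have the same joint law in the two cases.

If more than $4qn$ agents are selected at random, let the selected agents report truthfully instead. By Markov's inequality, this happens with probability at most $1/4$. The number of Byzantine agents is now at most

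$$
\frac{k+\varepsilon n/2+1}{2}+\frac{\varepsilon n}{8}\le\frac{k+\varepsilon n}{2}\le f.
$$

The two laws of the reports are within total variation $1/2$. Couple the reports so that they agree with probability at least $1/2$, and apply the triangle inequality. ∎

Put $c_0=\varepsilon^{3/2}/100=4c$.

**Part I.** The joint law of $\eta$ and the noise is in $\mathcal P$, so Theorem 1 gives the upper bound.

For the lower bound, apply Lemma 2 with $\mathfrak S=\mathfrak B_k$, so that $|\mathcal J|\le2^{n+1}$. Let $E$ be the event that $J$ takes a value of probability at least $2^{-n-5}$. Then $\mathbb P(E)\ge15/16$. On $E$, property 3 gives $\|o_J\|^2\le2(n+5)\ln2\le4n$.

Let $\eta_J$ have the values $K^{1/2}o_J^{[0]}$. Property 2 says that $\eta_J(\mathcal Z^{[i]})=-\sigma_io_J^{[i]}$ for $i\notin S$. Hence $\sum_{i\notin S}\|\eta_J\|_i^2\le4n$ on $E$.

The random functions $\pm c_0\eta_J$ are dominated by the Gaussian prior. Since $16c_0^2\le\varepsilon^3/512$, Lemma 4 applies to them for each value of $J$ in $E$. By (5),

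$$
2R\ge c_0\,\mathbb E[|d_J|\mathbf 1_E]\ge c_0w_k/2.
$$

**Part II.** Write $s=s_{2f}$ and use the experts $u_S$ in (3). By (7), each has bias at most $s$, and its noise term is Gaussian with variance at most $s^2/n$. There are at most $2^n$ experts, so

$$
\mathbb E\max_S|u_S^{\rm T}e|\le\frac{s}{\sqrt n}\sqrt{2\ln2^{n+1}}\le2s. \tag{8}
$$

Lemma 1 gives $R\le3s$.

For the lower bound, choose $S$ attaining $s_k$ and a maximizer $h$ in (7). Then $\|h\|_{\mathcal H}\le1$ and $\sum_{i\notin S}\|h\|_i^2\le n$. Lemma 4 for $\pm c_0h$ gives $2R\ge c_0s_k$.

**Part III.** Take the same $h$. Since $\|2c_0h\|_{\mathcal H}\le1$, shifting the Gaussian prior by $2c_0h$ changes its law by at most $1/2$ in total variation. So two samples $\eta,\eta'$ of the prior can be coupled to satisfy $\eta'-\eta=2c_0h$ with probability at least $1/2$. Use the attacks of Lemma 4 on this event, and let the same Byzantine sets report truthfully otherwise. This gives $2R\ge c_0s_k/2$.

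For the squared-exponential kernel, write $\eta=\sum_\nu\zeta_\nu\phi_\nu$. Here $\nu$ ranges over multi-indices, the $\zeta_\nu$ are independent standard normal variables, and

$$
\phi_\nu(z)=\sigma_fe^{-\|z\|^2/2\ell^2}\frac{z^\nu}{\ell^{|\nu|}\sqrt{\nu!}}.
$$

Let $\eta_1$ collect the terms with $|\nu|<m$, and let $\eta_2=\eta-\eta_1$. Then $\mathbb E\|\eta_1\|_{\mathcal H}\le m^{d/2}$. At every point, $\eta_2$ has variance at most $\sigma_f^2r^m/m!$, where $r$ is the supremum of $\|z\|^2/\ell^2$ over the domain.

Choose $m=O(\ln(2+t\sigma_f^2/\sigma_{\min}^2))$ so that this variance is at most

$$
\beta^2\triangleq(\sigma_f^{-2}+t/\sigma_{\min}^2)^{-1}.
$$

Taking $h$ proportional to $\mathrm{ker}(z,\cdot)$ in (7) shows that $\beta\le s$. By (7) and the Cauchy–Schwarz inequality,

$$
\mathbb E\max_S|\eta_2(z)-u_S^{\rm T}\eta_2(\mathcal Z)|\le\beta+\frac s{\sqrt n}\cdot\frac{\sqrt{nt}\,\beta}{\sigma_{\min}}\le2s.
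$$

The part $\eta_1$ contributes at most $s\,m^{d/2}$, and the noise contributes at most $2s$ by (8). Hence $w_{2f}\le(m^{d/2}+4)s$. ∎

## 6 Examples

The examples below are analytical. Each has a single test input $z$.

### 6.1 Common inputs

Suppose all agents have the same inputs $\mathcal Z_0$ and the same noise level $\sigma$, and let $f<n/2$.

In (2) it suffices to consider $|S|=2f$, since a smaller set can use the expert of a larger one. The objective is convex and invariant under permutations of the agents. So some minimizer has $u_S^{[i]}=u_0/(n-2f)$ for all $S$ and all $i\notin S$.

Let $b$ be the prior standard deviation of $\eta(z)-u_0^{\rm T}\eta(\mathcal Z_0)$. The objective becomes

$$
\mathbb E\max_{|S|=2f}\Big|b\,\zeta_0-\frac{\sigma\|u_0\|}{n-2f}\sum_{i\notin S}\zeta_i\Big|, \tag{9}
$$

with independent standard normal $\zeta_i$. This expression is convex and even in each of $b$ and $\|u_0\|$, hence nondecreasing in each. So $u_0$ can be taken to minimize $b$ under a norm constraint. It is then the weight vector of a posterior mean for some noise variance in $[0,\infty]$.

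Let each agent send this one posterior mean. Let the cloud discard the $f$ largest and the $f$ smallest reports and average the rest. Changing $f$ numbers moves each order statistic by at most $f$ ranks. The result therefore lies between the smallest and the largest average of $n-2f$ uncorrupted values, and its expected error is at most (9).

Thus, with common inputs, *a trimmed mean of local posterior means is exactly minimax over $\mathcal P$, once the local noise variance is retuned.* For $\alpha=f/n\le1/4$, standard estimates for Gaussian order statistics give the order of (9). Up to universal constants, $w_{2f}^2$ is one agent's posterior variance with noise variance $\sigma^2(1/n+\alpha^2\ln(1/\alpha))$.

### 6.2 Comparison with simpler rules

*Leave-out variances.* Let $\theta_1\sim\mathcal N(0,n)$ and $\theta_2\sim\mathcal N(0,n^{-1/2})$ be independent, and let $\eta(z)=\theta_1+\theta_2$. Each agent observes $\theta_1$ once with unit noise, and $f=n/8$. The posterior standard deviation after removing any $2f$ agents has order $n^{-1/4}$. A union bound over these posterior means gives order $n^{1/4}$. By Section 6.1, $w_{2f}$ has order one. Both estimates miss by a polynomial factor.

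*Fusion by selection.* Now let $\theta_1,\theta_2$ be independent standard normal variables, with $\eta(z)=\theta_1+\theta_2$. Agent 1 observes $\theta_1$ and the others observe $\theta_2$. Suppose $f\ge1$ and $n>2f+1$. The local error of agent 1 and the minimax error of the cloud are both at least $\sqrt{2/\pi}$. The error of the fused prediction in Corollary 1 tends to zero with the noise. Selecting the better of the local and the cloud prediction can therefore lose an unbounded factor.

### 6.3 The exactly Gaussian model is a singular case

We show that no universal constant can replace $16\Lambda^{1/4}$ in Theorem 1. The construction uses the known fact that a symmetric two-point variable is not a sum of two Gaussian variables; see the related discussion in Hua et al. (2026).

Let $m$ be even, $n=2m$ and $f=m/2$. Let $\theta_0,\dots,\theta_m$ be independent standard normal variables, with $\eta(z)=\theta_0$. The $j$th pair of agents observes $\theta_j+\theta_0$ and $\theta_j-\theta_0$, with noise level $m^{-2}$. This is GPR with a linear kernel.

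Let $x$ have zero noise and independent uniform coordinates $\theta_j=\pm\sqrt{2/\pi}$. It is a conditional expectation of $g$, so its law is in $\mathcal P$. One agent in each pair observes zero. Lemma 3 for $x$ and $-x$ gives $w_{2f}\ge\sqrt{2/\pi}$.

Now consider the Gaussian model, and put $\Omega=\frac12\sqrt{\ln m}$. Call a state *typical* if $|\theta_0|\le\ln m$, all noises are at most $1/m$ in absolute value, and

$$
\frac1m\sum_{j=1}^m\cos(\omega\theta_j)\ge\tfrac12m^{-1/8}\qquad\text{for all }0\le\omega\le\Omega. \tag{10}
$$

The left side has mean $e^{-\omega^2/2}\ge m^{-1/8}$. Its derivative in $\omega$ has standard deviation at most $m^{-1/2}$. Its largest deviation from the mean therefore has expectation at most $\Omega/\sqrt m$. So the state is typical with probability $1-O(m^{-1/4})$.

Suppose two typical states give the same data outside $2f=m$ agents. Let $\Delta$ be the distance between their values of $\theta_0$. If they agree on a whole pair, then $\Delta\le2/m$. Otherwise they agree on one agent in every pair, so each $\theta_j$ differs by $\pm\Delta$, up to $2/m$.

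If $\Delta\ge\pi/\Omega$, take $\omega=\pi/\Delta$. The two averages in (10) then add up to at most $2\Omega/m$, a contradiction for large $m$. Hence $\Delta<\pi/\Omega$.

Let the cloud output the supremum of $\theta_0$ over the typical states that match all but $f$ reports, or zero if there is none. Its error is at most $\pi/\Omega$ when the true state is typical, and at most $\ln m+|\theta_0|$ otherwise. Thus

$$
R(\mathcal P_0,\mathfrak B_f)=O(1/\sqrt{\ln n}),\qquad\text{while}\qquad w_{2f}\ge\sqrt{2/\pi}.
$$

By Theorem 1, this gain disappears on $\mathcal P_\rho$ for every fixed $\rho>0$.

## 7 Conclusion

The leave-out width plays the role of the posterior standard deviation under Byzantine attacks. For every kernel and all inputs, it is the exact minimax error over the laws dominated by the Gaussian model, and a max–min of linear predictors attains it. It also determines the shortest valid error bar and the best fused prediction. This paper does not determine the largest ratio between the width and the error in the exactly Gaussian model. Nor does it determine which kernels and inputs admit a polynomial-time version of the rule.
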